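# OFF-PATH LIMIT SETS OF OPTIMISTIC GRADIENT DESCENT-ASCENT IN BEHAVIORAL FORM

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves that the behavioral strategies generated by optimistic gradient descent-ascent (OGDA) in a zero-sum extensive-form game need not converge, and determines what they can do instead. When OGDA runs on counterfactual values at each information set with a small step size, the realization plans are known to converge to a Nash equilibrium. This leaves open what happens at information sets whose reach tends to zero. We give a game with ten binary information sets in which, for every step size at most $1/4$ and an open set of initial profiles, the off-path strategy travels around a circle forever. For each $m$, we also construct a single finite game in which the strategy at an $m$-action information set can follow any continuous curve, selected by the initial profile alone. For small step sizes, the possible limit sets at an information set are therefore exactly the nonempty compact connected subsets of its simplex. Both constructions rest on a reach probability that decays like $1/t$.

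## 1 Introduction

This paper determines how the last iterate of a convergent learning algorithm can behave off the equilibrium path. A solver for an extensive-form game (EFG) usually stores a *behavioral strategy*, with one action distribution per information set. Convergence theorems usually concern the induced *realization plan*, which multiplies these probabilities along each sequence of actions. The realization plan discards the distributions at information sets that the player avoids. A deployed strategy still uses them after a mistake or a forced move.

Anonymous (2026) studies Behavioral OGDA, which runs projected OGDA on the counterfactual values of each information set. For small fixed step sizes, that paper proves that the realization plans converge to a point and that the behavioral profiles approach the set of Nash equilibria. The second conclusion is weaker than the first because of the off-path information sets. Yet the algorithm computes a definite distribution at each of them, and its steps there tend to zero. It is natural to ask whether the behavioral iterate itself converges and, if it does not, which limit sets can occur.

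We answer both questions. First, the behavioral iterate fails to converge on an open set of initial profiles in a small explicit game, however small the step size. Second, vanishing steps force the limit set at an information set to be connected, and we show that this is the only restriction. One finite game realizes every nonempty compact connected subset of the simplex, including the whole simplex.

**Table 1:** Selected results on optimistic methods in zero-sum EFGs and their treatment of off-path play.

| Reference | Method | Off-path strategies |
|---|---|---|
| Lee et al. (2021) | Sequence form | Not covered by the guarantee |
| Zhang et al. (2025); Sullins & Kash (2026) | Local updates | A full-reach equilibrium is assumed |
| Anonymous (2026) | Behavioral OGDA | Steps vanish; limit points are Nash |
| This work | Behavioral OGDA | Need not converge; local limit sets characterized |

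The main difficulty is that optimism damps oscillations. We get around this through the opponent's reach probability, which multiplies the counterfactual values and hence acts as a step size. If that reach is of order $1/t$, the total rotation is infinite while the total damping is finite. The central step is to make the algorithm produce such a reach by itself, in a fixed game and with a fixed step size.

## 2 Related Literature

Last-iterate convergence of optimistic methods in sequence form was established by Wei et al. (2021) and Lee et al. (2021). Within counterfactual regret minimization (Zinkevich et al., 2007), Zhang et al. (2025) and Sullins & Kash (2026) obtain constant regret and best-iterate guarantees when some equilibrium has full reach. The closest work is Anonymous (2026), which needs no such assumption. Our results concern the same algorithm and show that its convergence to a set cannot be improved to convergence to a point.

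Complicated behavior is well known for dynamics without optimism. Continuous-time regularized learning in zero-sum games can be recurrent (Mertikopoulos et al., 2018; Perolat et al., 2021) and has a Hamiltonian structure (Hofbauer, 1996; Bailey & Piliouras, 2019). In general matrix games, replicator dynamics can approximate arbitrary dynamical systems and simulate Turing machines (Andrade et al., 2021; 2023). In contrast, our trajectories come from a discrete optimistic method in a zero-sum game, and their exploitability tends to zero.

Several tools are borrowed. We use the universal differential equation of Bournez & Pouly (2020) as a black box. Lifting a flow to a Hamiltonian flow is classical, and Tao (2017) uses it to study universality. The Hamiltonian that we attach to a tree is, up to a constant, the interior formula for the conjugate of a dilated Euclidean function (Hoda et al., 2010). Our shadowing lemma adapts a standard argument from stochastic approximation (Benaïm, 1999). The slowly vanishing reach is modeled on motion under a strong constraining force (Rubin & Ungar, 1957).

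## 3 Preliminaries

**Decision trees and strategies.** All games are finite, two-player, zero-sum, and have perfect recall. The *decision tree* of player $i$ consists of information sets $I$, their action sets $\mathcal A(I)$, and their parent sequences. The set $\Sigma_i$ contains the empty sequence and all sequences $Ia$. We write $\mathcal C(\sigma)$ for the information sets with parent $\sigma$. A behavioral strategy $\pi_i$ gives a distribution $\pi_{i,I}$ at each $I$. Its realization plan $Z_i=\mathcal R(\pi_i)$ assigns to each sequence the product of the probabilities along it.

**Specifying a game.** Player 1 receives $U_1=Z_1^{\mathsf T}AZ_2$, and $U_2=-U_1$ (von Stengel, 1996). Any two decision trees and any matrix $A$ arise from an EFG, as follows. Chance draws $(\sigma,\sigma')\in\Sigma_1\times\Sigma_2$ uniformly. Player 1 is led through the information sets of $\sigma$, and then player 2 through those of $\sigma'$. Each observes only their own information sets. The game ends with payoff zero as soon as an action departs from the drawn sequence. Otherwise it pays $|\Sigma_1||\Sigma_2|A_{\sigma\sigma'}$. We therefore specify games by their trees and a bilinear payoff.

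**Counterfactual values.** With $\ell_1=AZ_2$ and $\ell_2=-A^{\mathsf T}Z_1$, the counterfactual values satisfy
$$v_{i,I}(\pi)_a=\ell_{i,Ia}+\sum_{I'\in\mathcal C(Ia)}\langle\pi_{i,I'},v_{i,I'}(\pi)\rangle. \tag{1}$$

**Additional notation.** Norms are Euclidean, $\Delta_m$ is the simplex on $m$ actions, and $\Pi$ is the projection onto the relevant simplex. The map $P$ subtracts from a vector the mean of its coordinates. The *limit set* of a sequence is its set of accumulation points. We identify $\mathbb R^2$ with $\mathbb C$ and keep $\langle\cdot,\cdot\rangle$ for the real inner product.

## 4 Algorithm

Behavioral OGDA starts from $\pi^0=\bar\pi^0$ and updates every information set by
$$\bar\pi^{t+1}_{i,I}=\Pi\big[\bar\pi^t_{i,I}+\eta v_{i,I}(\pi^t)\big],\qquad \pi^{t+1}_{i,I}=\Pi\big[\bar\pi^{t+1}_{i,I}+\eta v_{i,I}(\pi^t)\big]. \tag{2}$$

**Known guarantee.** Anonymous (2026, Theorem 6.1 and Section 6.2) proves that each game has a threshold $\eta_0>0$ with the following property. For $0<\eta\le\eta_0$ and every initial profile, the realization plans converge to a Nash pair, the distance from $\pi^t$ to the Nash set tends to zero, and $\|\pi^{t+1}-\pi^t\|\to0$.

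**Local form.** If $p+\eta Pv$ lies in the simplex, it equals $\Pi[p+\eta v]$. At a binary information set, each update in (2) adds $\frac\eta2(v_1-v_2)$ to the probability of the first action and clips the result to $[0,1]$. By (1), $v_1-v_2$ is the derivative of $U_i$ in that probability, with the factor for the player's own reach removed.

## 5 Comparison with Convergence in Sequence Form

The two notions of convergence agree where the own reach has a positive limit, since action probabilities are then ratios of convergent quantities. Sufficiently fast convergence in sequence form also controls the other information sets.

**Proposition 5.1 (Summable errors).** *Let $\eta>0$, and let $Z^t_{-i}$ be the realization plan of player $i$'s opponent under (2). If $\sum_t\|Z^t_{-i}-Z^\star_{-i}\|<\infty$ for some $Z^\star_{-i}$, then $\pi^t_i$ converges.*

The proof is in Appendix D. A counterexample must therefore have errors that are not summable. The descent analysis of Anonymous (2026) bounds sums of squared movements, which leaves room for movements of order $1/t$.

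## 6 Off-Path Limit Sets

We first show that the behavioral iterate can fail to converge. We then identify all of its possible limit sets at an information set.

### 6.1 Main Theorem

In the game $\mathcal G_\circ$, each player has five binary information sets. We describe a pair of binary information sets by a vector in $[-\frac12,\frac12]^2$, namely the two first-action probabilities minus $\frac12$.

- Player 1 chooses *in* with probability $r$ and *out* otherwise. Two pairs, $x$ and $u$, lie below *in*.
- Player 2 has a pair $y$ at the root and, also at the root, chooses *in* with probability $q$. One pair, $w$, lies below *in*.

The payoff is
$$U_1=2r\langle x,By\rangle+2rq\langle u,\mathrm iw\rangle,\qquad B=\operatorname{diag}(4,\tfrac14). \tag{3}$$
It is bilinear in the realization plans. Every profile with $r=q=0$ and $y=0$ is a Nash equilibrium, since every unilateral deviation earns zero. These profiles share one realization pair $Z^\star$.

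**Theorem 6.1 (Nonconvergence of the behavioral iterate).** *For every $0<\eta\le1/4$, there is a nonempty open set of initial profiles of $\mathcal G_\circ$ from which the realization plans of (2) converge to $Z^\star$, while the limit set of $w_t$ is a circle of radius at least $1/10$.*

### 6.2 Proof Sketch of Theorem 6.1

Appendix B contains the full proof. Before clipping, each update in (2) adds $\eta$ times the field
$$\begin{aligned}V^x&=By,&V^y&=-rBx,&V^r&=\langle x,By\rangle+q\langle u,\mathrm iw\rangle,\\ V^u&=\mathrm iqw,&V^w&=\mathrm iru,&V^q&=-r\langle u,\mathrm iw\rangle.\end{aligned} \tag{4}$$
We first treat the last term of $V^r$ as a perturbation of the system in $z=(x,y,r)$. Define
$$\zeta(z):=\|By\|^2-r\|Bx\|^2+\mathrm i\|Bx\|\langle x,By\rangle,$$
$$\mathcal U_\delta:=\big\{z:\ \tfrac19<\|x\|<\tfrac17,\ \det(x,By)>0,\ \|y\|<\delta^3,\ |\zeta(z)|<\delta^2\|y\|^2\big\}.$$
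This open set contains $\big((\frac18,0),(0,2\sqrt\varrho),\varrho\big)$ for all small $\varrho>0$. For small $\delta$, its points satisfy $0<r=O(\delta^6)$.

**Lemma 6.2 (Slowly vanishing reach).** *Fix $0<\eta\le1/4$. There is $C\ge1$, depending only on $\eta$, such that the following holds for every $\Gamma\ge0$ and all $\delta>0$ small enough in terms of $\eta$ and $\Gamma$. Let $z_0=\bar z_0\in\mathcal U_\delta$, set $\nu_t:=(t+1/r_0)^{-1/2}$, and let $|e_t|\le\Gamma\nu_t^3$. Define*
$$V_t=\big(By_t,\,-r_tBx_t,\,\langle x_t,By_t\rangle+e_t\big),\qquad \bar z_{t+1}=\bar z_t+\eta V_t,\qquad z_{t+1}=\bar z_{t+1}+\eta V_t.$$
*Then, for all $t\ge0$,*
$$\nu_t^2/C\le r_t\le C\nu_t^2,\qquad\|x_t\|\le\tfrac14,\qquad\|y_t\|\le C\nu_t,$$
*and the same bounds hold for $\bar z_t$.*

In this regime, $x$ slides along a circle of radius $R$ at a speed of order $\|y\|$. The reach $r$ supplies the centripetal force, so it is of order $\|y\|^2/R^2$. Optimism shrinks both $R$ and $\|y\|$. For $B$ equal to the identity, their relative rates of decay agree to leading order. The anisotropy in (3) makes $\|y\|$ decay faster, and averaging over revolutions gives $r_t\asymp1/t$.

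The remaining variables form a feedback loop. The reach $q$ rises when $u$ lags behind $w$ and falls when $u$ leads. Clipping at $q=0$ prevents oscillations in this loop from building up, and $\langle u_t,\mathrm iw_t\rangle$ stays of order $t^{-1/2}$. The modulus of $w_t$ then changes by $O(t^{-3/2})$ per step, while its argument advances by an amount of order $1/t$.

If the game may depend on the step size, the same run can be started from the usual initialization.

**Corollary 6.3 (Uniform initialization).** *For every $0<\eta\le1/4$, there is a game in which (2), started from the uniform profile, has realization plans converging to a Nash pair and behavioral profiles that do not converge.*

### 6.3 A Universal Game

The circle in Theorem 6.1 can be replaced by any curve.

**Theorem 6.4 (Universality).** *For every $m\ge2$, there are a game $\mathcal G_m$, a Nash realization pair $Z^\star$, and an $m$-action information set $I_\star$ of player 1 with the following property. Let $0<\eta\le1/4$, let $0<\epsilon\le1$, and let $\gamma:[0,\infty)\to\Delta_m$ be continuous. Then there are a fully mixed initial profile and numbers $0=\vartheta_0<\vartheta_1<\cdots\to\infty$ such that the realization plans of (2) converge to $Z^\star$ and*
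$$\big\|\pi^t_{1,I_\star}-\gamma(\vartheta)\big\|\le\frac{\epsilon}{1+\vartheta_t}\qquad\text{for all }t\ge0\text{ and }\vartheta\in[\vartheta_t,\vartheta_{t+1}].$$

The game does not depend on $\eta$, $\epsilon$, or $\gamma$.

**Corollary 6.5 (Characterization of limit sets).** *Let $\eta_0$ be the threshold of $\mathcal G_m$, and fix $0<\eta\le\min\{\eta_0,1/4\}$. A set $K\subseteq\Delta_m$ is the limit set of $\pi^t_{1,I_\star}$ for some initial profile if and only if $K$ is nonempty, compact, and connected. These conditions are necessary at every information set of every game, for step sizes up to that game's threshold.*

The proof, in Appendix C, places a symmetric zero-sum game below the slowly vanishing reach. When both players use the same strategy, that game pays exactly zero, so it does not disturb the reach above it. Its own strategies move with effective step size of order $1/t$ and can shadow an orbit of the continuous-time dynamics. We show that nested binary decisions make these dynamics rich enough to contain a universal differential equation.

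Theorems 6.1 and 6.4 also hold for the adaptive variant of Anonymous (2026) with a small enough initial step size. By Lemma C.1 of that paper, the variant then never halves its step size.

## 7 Conclusion

Behavioral OGDA converges in realization plans, but its behavioral iterate need not converge. At a single information set, compactness and connectedness are the only constraints on the limit set. The examples move on a logarithmic time scale and have exact payoff ties. The initial profiles form an open set in Theorem 6.1, whereas those of Theorem 6.4 are tuned to the curve. We do not decide whether nonconvergence can occur for an open set of payoffs.

## References

G. P. Andrade, R. Frongillo, and G. Piliouras. Learning in matrix games can be arbitrarily complex. In *COLT*, 2021.

G. P. Andrade, R. Frongillo, and G. Piliouras. No-regret learning in games is Turing complete. In *EC*, 2023.

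Anonymous. Last-iterate convergence of optimistic gradient descent-ascent in behavioral form for extensive-form games. Under review at ICLR 2027, 2026.

J. P. Bailey and G. Piliouras. Multi-agent learning in network zero-sum games is a Hamiltonian system. In *AAMAS*, 2019.

M. Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, 1999.

O. Bournez and A. Pouly. A universal ordinary differential equation. *Logical Methods in Computer Science*, 16(1), 2020.

S. Hoda, A. Gilpin, J. Peña, and T. Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. *Mathematics of Operations Research*, 35(2), 2010.

J. Hofbauer. Evolutionary dynamics for bimatrix games: A Hamiltonian system? *Journal of Mathematical Biology*, 34, 1996.

C.-W. Lee, C. Kroer, and H. Luo. Last-iterate convergence in extensive-form games. In *NeurIPS*, 2021.

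P. Mertikopoulos, C. Papadimitriou, and G. Piliouras. Cycles in adversarial regularized learning. In *SODA*, 2018.

J. Perolat et al. From Poincaré recurrence to convergence in imperfect information games: Finding equilibrium via regularization. In *ICML*, 2021.

H. Rubin and P. Ungar. Motion under a strong constraining force. *Communications on Pure and Applied Mathematics*, 10, 1957.

M. Sullins and I. A. Kash. IR-PRM+ with previous-utility prediction: Constant regret and best-iterate convergence. arXiv:2610.19016, 2026.

T. Tao. On the universality of potential well dynamics. *Dynamics of Partial Differential Equations*, 14(3), 2017.

B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 14(2), 1996.

C.-Y. Wei, C.-W. Lee, M. Zhang, and H. Luo. Linear last-iterate convergence in constrained saddle-point optimization. In *ICLR*, 2021.

B. H. Zhang, I. Anagnostides, and T. Sandholm. Scale-invariant regret matching and online learning with optimal convergence: Bridging theory and practice in zero-sum games. arXiv:2510.04407, 2025.

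M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. In *NeurIPS*, 2007.

## A Notations

We write $\Delta f_t:=f_{t+1}-f_t$ and $[a]_+:=\max\{a,0\}$. In Appendix B, the constants in $O(\cdot)$ and $\asymp$ depend only on $\eta$ and $\Gamma$. They never depend on $t$, $\delta$, or the initial point. The relation $f\doteq g$ means $f=(1+O(\delta))g$. Symbols introduced within a proof are local to it.

## B Proofs for Theorem 6.1

### B.1 Proof of Theorem 6.1

We study the recursion for (4) in which $q$ is clipped at zero and nothing else is clipped. The bounds below show that it coincides with (2). Let $C$ be the constant of Lemma 6.2, and set $\Lambda:=100C$ and $\kappa:=2\Lambda^2$.

**A trapping polygon.** In the $(Q,D)$ plane, consider the fields
$$\dot Q=-cD,\qquad\dot D=aQ-b,\qquad a,b,c\in[1/\Lambda,\Lambda]. \tag{5}$$
Let $\mathcal P$ be the compact polygon given by $Q\ge0$ and
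$$f_1:=-D-Q\le\kappa,\qquad f_2:=Q-\kappa D\le K_2,\qquad f_3:=D+\kappa^2Q\le K_3.$$
We choose $K_2$, and then $K_3$, so large that $\mathcal P\supseteq[0,2]\times[-1,1]$ and the following hold.

1. On the side $f_1=\kappa$, we have $D\le-\kappa$. Hence $\dot f_1\le\Lambda-\kappa/\Lambda<0$.
2. On the side $f_2=K_2$, the constraint on $f_1$ gives $Q\ge(K_2-\kappa^2)/(1+\kappa)>2\kappa$. Hence $\dot f_2\le\Lambda(\kappa+Q)-2\Lambda Q+\kappa\Lambda<0$.
3. On the side $f_3=K_3$, the constraint on $f_2$ gives $D\ge(K_3-\kappa^2K_2)/(1+\kappa^3)>K_2/\kappa$. Hence $\dot f_3\le\Lambda(K_2+\kappa D)-2\Lambda\kappa D<0$.

By compactness, each $\dot f_j$ is bounded above by a negative constant on a neighborhood of its side, uniformly in $a,b,c$. The polygon depends only on $\eta$.

**The induction.** Take the nonempty open set of initial profiles defined by
$$z_0\in\mathcal U_\delta,\qquad r_0/2<q_0<2r_0,\qquad|u_0-\tfrac18|<r_0,\qquad|w_0-\tfrac18|<r_0.$$
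Here $\nu_t\le\nu_0=O(\delta^3)$. Set $Q_t:=\bar q_t/\nu_t^2$ and $D_t:=\langle\bar u_t,\mathrm i\bar w_t\rangle/\nu_t$. For small $\delta$, we claim that for all $t$,
$$\begin{gathered}(Q_t,D_t)\in\mathcal P,\qquad|\bar u_t|,|\bar w_t|\in[\tfrac1{10},\tfrac16],\\|q_t-\bar q_t|\le\nu_t^{5/2},\qquad|u_t-\bar u_t|,\,|w_t-\bar w_t|\le\nu_t^{3/2}.\end{gathered} \tag{6}$$
This holds at $t=0$. Suppose that it holds through time $t$. For $s\le t$,
$$q_s=\nu_s^2Q_s+O(\nu_s^{5/2}),\qquad\langle u_s,\mathrm iw_s\rangle=\nu_sD_s+O(\nu_s^{3/2}),$$
with absolute constants. Thus $e_s:=q_s\langle u_s,\mathrm iw_s\rangle$ satisfies $|e_s|\le\Gamma\nu_s^3$, where $\Gamma$ depends only on $\mathcal P$. Apply Lemma 6.2 to the sequence $e_0,\dots,e_t,0,0,\dots$. Its bounds then hold for our recursion through time $t+1$. The choice of constants is not circular, because $C$ does not depend on $\Gamma$.

It follows that $V^u_t,V^w_t=O(\nu_t^2)$ and $V^q_t=O(\nu_t^3)$. This gives the second line of (6) at time $t+1$. Moreover, (4) gives
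$$\Delta|\bar u_t|^2=O(\nu_t^3),\qquad\Delta|\bar w_t|^2=O(\nu_t^3). \tag{7}$$
Since $\sum_s\nu_s^3=O(\nu_0)$, both moduli stay in $[\frac1{10},\frac16]$.

Put $a_t:=|\bar w_t|^2$, $c_t:=r_t/\nu_t^2$, and $b_t:=c_t|\bar u_t|^2$. All three lie in $[1/\Lambda,\Lambda]$. Using (4) and $\nu_{t+1}/\nu_t=1+O(\nu_t^2)$, we obtain
$$\begin{aligned}Q_{t+1}&=[Q_t-\eta\nu_tc_tD_t]_++O(\nu_t^{3/2}),\\D_{t+1}&=D_t+\eta\nu_t(a_tQ_t-b_t)+O(\nu_t^{3/2}).\end{aligned}$$
We have $Q_{t+1}\ge0$ by construction. The step has length $O(\nu_t)$, so another constraint can fail only if $(Q_t,D_t)$ is within $O(\nu_t)$ of the corresponding side.

If the bracket is not clipped, the step is an Euler step for (5) up to $O(\nu_t^{3/2})$, and it decreases the corresponding $f_j$. If the bracket is clipped, then $D_t>0$ and $Q_t=O(\nu_t)$, so only the third side is relevant. In that case $Q_{t+1}\le Q_t+O(\nu_t^{3/2})$, and $f_3$ changes by at most $-\eta\nu_t/\Lambda+O(\nu_t^{3/2})<0$. This proves (6).

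**The limit set.** By (6) and Lemma 6.2, none of the omitted clippings occurs, and $r_t,q_t,y_t\to0$. Hence the realization plans converge to $Z^\star$. By (7), $|\bar w_t|$ converges to some $\rho\ge1/10$.

The ratio $\bar u_t/\bar w_t$ starts near $1$, has modulus in $[\frac35,\frac53]$, has imaginary part $O(\nu_t)$, and moves by $O(\nu_t^2)$ per step. Its real part therefore stays above $1/2$. Since
$$\bar w_{t+1}/\bar w_t=1+\mathrm i\eta r_tu_t/\bar w_t,$$
the argument of $\bar w_t$ increases by an amount of order $\nu_t^2$ at each step. These increments tend to zero and have infinite sum. Thus the limit set of $\bar w_t$, and hence of $w_t$, is the circle of radius $\rho$. □

### B.2 Proof of Lemma 6.2

Let $h(\theta):=16\cos^2\theta+\frac1{16}\sin^2\theta$ and $k:=h^{-5/2}-h^{-1/2}$. Let $k_0$ be the mean of $k$ over a period. The mean of $(\alpha\cos^2\theta+\beta\sin^2\theta)^{-1}$ is $(\alpha\beta)^{-1/2}$. Applying $-\partial_\alpha-\partial_\beta$ shows that $h^{-2}$ has mean $\frac12(16+\frac1{16})>8$. Jensen's inequality and $h^{-1/2}\le4$ give
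$$k_0\ge8^{5/4}-4>9. \tag{8}$$
Define $C_0>0$ by $C_0^2:=2\max\{256,\,4\eta^2k_0,\,4/(\eta^2k_0)\}$.

We track the slow variables
$$R_t:=(\|\bar x_t\|^2-2\bar r_t)^{1/2},\qquad\varepsilon_t:=(\|\bar y_t\|^2+\bar r_t^2)^{1/2},\qquad\omega_t:=\varepsilon_t/R_t.$$
Let $\theta_t$ be the argument of $\bar x_t$, lifted to $\mathbb R$, and put $h_t:=h(\theta_t)$. For the fast variable $\zeta_t:=\zeta(z_t)$, define
$$\sigma_t:=\eta\|Bx_t\|,\qquad\lambda_t^\pm:=\tfrac12\Big(1\pm\sqrt{1-4\sigma_t^2}\Big)+\mathrm i\sigma_t,\qquad\psi_t:=\zeta_t-\lambda_t^-\zeta_{t-1}.$$
We set $\zeta_{-1}=0$ and $V_{-1}=0$. Then $\Delta z_t=\eta(2V_t-V_{t-1})$ for all $t\ge0$.

We prove the following by induction on $t$.

- (a) $0<R_t\le1/6$ and $0<\omega_t\le\delta^2R_t^2$.
- (b) $\|x_t-\bar x_t\|\le\delta R_t$, $\ \|y_t-\bar y_t\|+|r_t-\bar r_t|\le\delta\varepsilon_t$, and $\det(x_t,By_t)>0$.
- (c) $|\psi_t|\le\delta\varepsilon_t^2$ and $|\zeta_t|\le2\delta\varepsilon_t^2$.
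- (d) $\nu_t/C_0\le\omega_t\le C_0\nu_t$.

At $t=0$, (a)–(c) follow from the definition of $\mathcal U_\delta$. Property (d) then follows from (9) below, whose proof uses only (a)–(c). Assume that all four hold through time $t$. Unindexed quantities refer to time $t$.

**Step 1: geometry and property (b).** By (a), $|\bar r|\le\varepsilon\le\delta^2R^3$. Hence $\|x\|\doteq\|\bar x\|\doteq R$. The bound on $\operatorname{Re}\zeta$ gives $r=O(\omega^2)=O(\delta^2\varepsilon)$, so $\|y\|\doteq\varepsilon$. The bound on $\operatorname{Im}\zeta$ gives $\langle x,By\rangle=O(\delta\omega^2R)$, whereas $\|x\|\|By\|\asymp\omega R^2$. With (b), this shows that the direction of $By$ is $(-\sin\theta,\cos\theta)+O(\delta)$.

Both $B(\cos\theta,\sin\theta)$ and $B^{-1}(-\sin\theta,\cos\theta)$ have squared norm $h(\theta)$. Using $\operatorname{Re}\zeta$ again and $\Delta\bar x=\eta By$, we conclude that
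$$\|Bx\|^2\doteq R^2h,\qquad\|By\|^2\doteq\varepsilon^2h^{-1},\qquad r\doteq\omega^2h^{-2},\qquad\Delta\theta\doteq\eta\omega h^{-1/2}. \tag{9}$$
By (d) and (a), $e_t=O(\omega^3)=O(\delta^2\varepsilon^2)$. Therefore,
$$V_t^x=O(\omega R),\qquad V_t^y=O(\omega\varepsilon),\qquad V_t^r=O(\delta\omega\varepsilon). \tag{10}$$
The same bounds hold at earlier times. In one step, $x$, $y$, $R$, $\varepsilon$, and $\omega$ thus have relative changes $O(\omega)$, and $r$ has relative change $O(\delta)$. Since $\omega\le\delta^2$, property (b) holds at $t+1$. Also $\|x_t\|,\|x_{t+1}\|\le1/4$, so $\sigma_t,\sigma_{t+1}\le1/4$.

**Step 2: the fast variable and property (c).** The derivative of $\zeta$ along the unperturbed field $(By,-rBx,\langle x,By\rangle)$ is
$$\mathrm i\|Bx\|\zeta-4r\langle x,B^3y\rangle+\mathrm i\,\frac{\langle x,By\rangle\langle x,B^3y\rangle}{\|Bx\|}.$$
The last two terms are $O(\omega\varepsilon^2)$. So is the contribution $-\|Bx\|^2e_t$ of the perturbation.

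To bound second derivatives, use the coordinates $\hat x=x/R_t$, $\hat y=y/\varepsilon_t$, and $\hat r=r/\omega_t^2$. In these coordinates,
$$\zeta=\varepsilon_t^2\big(\|B\hat y\|^2-\hat r\|B\hat x\|^2\big)+\mathrm iR_t^2\varepsilon_t\|B\hat x\|\langle\hat x,B\hat y\rangle.$$
On the segments joining $z_t$ to its neighbors in time, the new coordinates are bounded and $\|\hat x\|\doteq1$. The adjacent increments and the vectors $V_t,V_{t-1}$ have components $(O(\omega),O(\omega),O(1))$. Since $\zeta$ is affine in $\hat r$, its second derivative on any two of these vectors is $O(\varepsilon^2\omega+R^2\varepsilon\omega^2)=O(\omega\varepsilon^2)$. Taylor's formula, and the fact that $\sigma$ changes by $O(\omega)$ per step, now give
$$\zeta_{t+1}=(1+2\mathrm i\sigma_t)\zeta_t-\mathrm i\sigma_t\zeta_{t-1}+O(\omega\varepsilon^2).$$

The numbers $\lambda_t^\pm$ are the characteristic roots of this recursion, and $\Delta\lambda_t^-=O(\omega)$. Hence
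$$\psi_{t+1}=\lambda_t^+\psi_t+O(\omega\varepsilon^2).$$
We have $|\lambda^\pm|^2=\frac12(1\pm\sqrt{1-4\sigma^2})$. For $\sigma\le1/4$, this gives $|\lambda^+|\le1-\sigma^2/2$ and $|\lambda^-|\le1/3$. Because $\sigma_t\asymp R$ and $\omega\le\delta^2R^2$,
$$|\psi_{t+1}|/\varepsilon_{t+1}^2\le(1-\sigma_t^2/2)\delta+O(\delta^2R^2)\le\delta.$$
Finally, $|\zeta_{t+1}|\le|\psi_{t+1}|+|\zeta_t|/3\le2\delta\varepsilon_{t+1}^2$. This is (c) at $t+1$.

**Step 3: dissipation.** The identity $\bar z_t+\bar z_{t+1}=2z_t+\eta(V_t-2V_{t-1})$ gives the exact formulas
$$\begin{aligned}\Delta R_t^2&=\eta^2\langle V_t^x-2V_{t-1}^x,V_t^x\rangle-2\eta e_t,\\ \Delta\varepsilon_t^2&=\eta^2\langle V_t^y-2V_{t-1}^y,V_t^y\rangle+\eta^2(V_t^r-2V_{t-1}^r)V_t^r+2\eta r_te_t.\end{aligned}$$
For $t\ge1$, Step 1 shows that $V^x_{t-1}$ and $V^y_{t-1}$ equal $V^x_t$ and $V^y_t$ up to relative error $O(\delta)$. The two inner products are therefore $\doteq-\varepsilon^2h^{-1}$ and $\doteq-\omega^2\varepsilon^2h^{-3}$. By (10) and $e_t=O(\delta^2\varepsilon^2)$, the other terms are smaller by a factor $O(\delta^2)$. Thus, for $1\le s\le t$,
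$$\Delta\log R_s^2\doteq-\eta^2\omega_s^2h_s^{-1},\qquad\Delta\log\varepsilon_s^2\doteq-\eta^2\omega_s^2h_s^{-3}. \tag{11}$$
Combining (11) with the last relation in (9) gives
$$\Delta(1/\omega_s)=\tfrac\eta2\big(k(\theta_s)+O(\delta)\big)\Delta\theta_s. \tag{12}$$
For $s=0$, Step 1 gives $\Delta(1/\omega_0)=O(1)$.

**Step 4: averaging and properties (a) and (d).** Define
$$N_s:=1/\omega_0+\tfrac\eta2k_0(\theta_s-\theta_0).$$
The sum of (12) is a Riemann sum with mesh $O(\delta^2)$, and $k-k_0$ has a bounded primitive. Hence $1/\omega_s=N_s+O(\delta(\theta_s-\theta_0))+O(1)$. Since $N_s\ge\delta^{-2}$, we obtain $1/\omega_s\doteq N_s$ for all $s\le t+1$. For $s\le t$, (9) then gives
$$\Delta\log N_s\doteq\tfrac12k_0\eta^2\omega_s^2h_s^{-1/2},\qquad\Delta N_s^2\doteq\eta^2k_0h_s^{-1/2}. \tag{13}$$

Compare the first relations in (11) and (13). By (8), $k_0/2>9/2$, while $h_s^{-1/2}\le4$. Therefore $N_sR_s^2$ is nondecreasing and $R_s$ is nonincreasing for $1\le s\le t+1$. The first step changes each by a factor $1+O(\delta)$. It follows that $R_{t+1}\le1/6$ and
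$$\omega_{t+1}/R_{t+1}^2\le2\omega_0/R_0^2=O(\delta^3).$$
This proves (a) at $t+1$.

By (9), $N_0^2\doteq1/(r_0h_0^2)$. Summing the second relation in (13) and using $1/16\le h\le16$ proves (d) at $t+1$, by the choice of $C_0$. The induction is complete.

Finally, (10) gives $|r_t-\bar r_t|=O(\delta\omega_t^2)$. The lemma follows from (a), (b), (d), and (9), with $C=512C_0^2$. □

### B.3 Proof of Corollary 6.3

For a large integer $n$, put $\varrho=1/(n+1)$. The point
$$x_0=u_0=w_0=(\tfrac18,0),\qquad y_0=(0,2\sqrt\varrho),\qquad r_0=q_0=\varrho$$
lies in the open set of Appendix B.1. Replace each *out* action by $n$ identical copies, and let $a:=2n/(n+1)\ge1$. For each pair with first-action probabilities $p$, redefine its coordinate vector as the value above plus $\sqrt a\,(p-(\frac12,\frac12))$. Use the payoff (3) divided by $a$.

The uniform profile now corresponds to the displayed point. The copies of *out* keep equal probabilities, so an update changes the probability of *in* by $\frac{a\eta}2(v_{\rm in}-v_{\rm out})$ before clipping. The factors of $a$ cancel in every update, and the field is again (4). Along the run of Appendix B.1, each pair stays within $3/8<\sqrt a/2$ of its initial value, so no pair is clipped. The two runs therefore coincide. □

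## C Proofs for Theorem 6.4

Let $\mathcal T$ be a decision tree, and let $A$ be a skew-symmetric matrix indexed by its sequences. If both players use the strategy $\xi$, they have the same counterfactual values $v_I(\xi)$. The *self-play flow* of $(\mathcal T,A)$ is
$$\dot\xi=X(\xi),\qquad X_I(\xi):=Pv_I(\xi).$$
This is a polynomial field on the affine hull of the strategy space.

### C.1 Proofs of Theorem 6.4 and Corollary 6.5

*Proof of Theorem 6.4.* Take $(\mathcal T,A)$ and $I_\star$ from Lemma C.1 below. In $\mathcal G_m$, both players have the following tree. At the root are a pair $y$ and a choice of *in*, taken with probability $r$. Below *in* are a pair $x$ and a binary gate, opened with probability $g$. Below the open gate is $\mathcal T$, with strategy $\xi$. With primes marking player 2, the payoff is
$$U_1=2r\langle x,By'\rangle-2r'\langle x',By\rangle+rg\,r'g'\,\mathcal R(\xi)^{\mathsf T}A\mathcal R(\xi').$$
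It is bilinear and skew-symmetric in the realization plans. The conditions $r=r'=0$ and $y=y'=0$ define a Nash pair $Z^\star$.

Start both players at the same strategy, with $(x,y,r)\in\mathcal U_\delta$ for small $\delta$. Their strategies remain equal. Since $\mathcal R(\xi)^{\mathsf T}A\mathcal R(\xi)=0$, both gate actions always have value zero. Hence $g$ stays at its initial value, and $(x,y,r)$ obeys Lemma 6.2 with $e_t=0$, whatever $g$ and $\xi^0$ are. In particular, the realization plans converge to $Z^\star$.

Inside $\mathcal T$, the counterfactual values are $gr_tv_I(\xi^t)$. Put $\alpha_t:=\eta gr_t$. Any solution of
$$\bar\xi^{t+1}=\bar\xi^t+\alpha_tX(\xi^t),\qquad\xi^{t+1}=\bar\xi^{t+1}+\alpha_tX(\xi^t),\qquad\xi^0=\bar\xi^0, \tag{14}$$
that stays in the strategy space is therefore a run of (2). Lemma 6.2 gives $0<\alpha_t\le\beta/(t+1)$ with $\beta:=\eta gC$. It also gives $\tau_t:=\sum_{j<t}\alpha_j\to\infty$.

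Redefine $X$ outside the strategy space by composing it with the projection onto that space. It is then bounded by some $M\ge1$ and is $M$-Lipschitz. Choose $g\in(0,1)$ so small that $8\beta M\le\epsilon/(8m)$. In particular, $\tau_t\le t$.

Let $\phi$ and $\Theta$ be given by Lemma C.1. Lemma C.2 gives a solution of (14) with both sequences within $7\beta M/(t+1)$ of $\phi(\tau_t)$. Every probability in $\phi(\tau_t)$ is at least $\epsilon/(8m(t+1))$, so this solution is fully mixed at all times.

Set $\vartheta_t:=\Theta(\tau_t)\le t$. For $\tau\in[\tau_t,\tau_{t+1}]$, we have $\|\phi(\tau)-\phi(\tau_t)\|\le M\alpha_t$. Hence
$$\|\xi^t_{I_\star}-\gamma(\Theta(\tau))\|\le\frac{8\beta M}{t+1}+\frac{\epsilon}{2(1+\vartheta_t)}\le\frac\epsilon{1+\vartheta_t}.\qquad\square$$

*Proof of Corollary 6.5.* For $\eta\le\eta_0$, the steps of $\pi^t$ tend to zero by the guarantee quoted in Section 4. A bounded sequence with vanishing steps has a nonempty, compact, connected limit set.

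Conversely, let $K$ be such a set. By connectedness and compactness, for each $j\ge1$ there is a finite chain in $K$ that has steps at most $1/j$, is $1/j$-dense in $K$, and starts at any prescribed point of $K$. Concatenate these chains and join consecutive points by segments, each traversed in unit time. The resulting curve lies in $\Delta_m$ and has limit set $K$. Apply Theorem 6.4 to it. □

**Lemma C.1 (A universal self-play flow).** *For each $m\ge2$, there is a pair $(\mathcal T,A)$, with an $m$-action information set $I_\star$, that has the following property. For every continuous $\gamma:[0,\infty)\to\Delta_m$ and $0<\epsilon\le1$, there are a solution $\phi$ of the self-play flow and an increasing $1$-Lipschitz bijection $\Theta$ of $[0,\infty)$ such that, for all $\tau\ge0$,*
$$\|\phi_{I_\star}(\tau)-\gamma(\Theta(\tau))\|\le\frac{\epsilon}{2(1+\Theta(\tau))},\qquad\min_{I,a}\phi_I(\tau)_a\ge\frac{\epsilon}{8m(1+\tau)}.$$

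**Lemma C.2 (Shadowing).** *Let $X$ be an $M$-Lipschitz field on a Euclidean space with $\|X\|\le M$, and let $\dot\phi=X(\phi)$. Suppose that $0\le\alpha_t\le\beta/(t+1)$ and $\beta M\le1/8$. Put $\tau_t=\sum_{j<t}\alpha_j$. Then (14) has a solution for which $\xi^t$ and $\bar\xi^t$ are within $7\beta M/(t+1)$ of $\phi(\tau_t)$ for all $t$.*

### C.2 Proof of Lemma C.1

We use the following result.

**Theorem (Bournez & Pouly, 2020, Theorem 1.3).** *There is a fixed polynomial vector field with the following property. For all continuous $f:\mathbb R\to\mathbb R$ and $\varepsilon:\mathbb R\to(0,\infty)$, it has a solution defined on $\mathbb R$ whose first coordinate is within $\varepsilon(\vartheta)$ of $f(\vartheta)$ for every $\vartheta$.*

Put $\alpha(\vartheta):=\epsilon/(4(1+\vartheta))$ and $\tilde\gamma:=(1-\alpha)\gamma+\alpha\mathbf 1/m$. Take $m$ independent copies of the fixed system, with targets $\sqrt{\tilde\gamma_j(|\vartheta|)}$. Let $o(\vartheta)\in\mathbb R^m$ collect their first coordinates. With small enough error functions, $o$ never vanishes, and $b:=o/\|o\|$ satisfies $\|(b_j^2)_j-\tilde\gamma\|\le\alpha/(2m)$ for $\vartheta\ge0$. Then
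$$\|(b_j^2)_j-\gamma\|\le2\alpha,\qquad b_j^2\ge\alpha/(2m). \tag{15}$$

Adjoin the variable $\iota=1/\|o\|$, which satisfies $\iota'=-\iota^3\langle o,o'\rangle$. We obtain a polynomial system $\chi'=F(\chi)$ that depends only on $m$. Both $b=\iota o$ and $b'$ are fixed polynomials in $\chi$. Since $\|b\|=1$, we have $b'=S(\chi)b$ for the skew-symmetric polynomial matrix $S:=b'b^{\mathsf T}-b\,b'^{\mathsf T}$.

The state $\chi$ may be unbounded, so we replace it by the unit vector
$$a=(a_0,a_+):=(1,\chi)/\|(1,\chi)\|.$$
Then $\chi=a_+/a_0$. Differentiation gives $a'=(Ga^{\mathsf T}-aG^{\mathsf T})a$, where $G:=a_0\,(0,F(a_+/a_0))$. The entries of $Ga^{\mathsf T}$ and $S(a_+/a_0)$ are even rational functions of $a$ whose denominators are powers of $a_0$. For a large fixed integer $k$, multiplication by $a_0^{2k}$ makes them even polynomials in $a$, and hence polynomials in $aa^{\mathsf T}$.

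Let $\Theta$ be the inverse of $\vartheta\mapsto\int_0^\vartheta a_0^{-2k}$. Since $0<a_0\le1$, it is an increasing $1$-Lipschitz bijection of $[0,\infty)$. The curve $z(\tau):=(a,b)(\Theta(\tau))$ satisfies
$$\dot z=\Omega(zz^{\mathsf T})z,\qquad\|z\|^2=2, \tag{16}$$
where $\Omega$ is a skew-symmetric polynomial matrix that depends only on $m$. Apply Lemma C.3 with $f_j(zz^{\mathsf T})=b_j^2$. The two bounds follow from (15) and $\Theta(\tau)\le\tau$. □

**Lemma C.3 (Embedding).** *Let $\Omega$ and $f$ be polynomial maps on symmetric $n\times n$ matrices, with values in the skew-symmetric $n\times n$ matrices and in $\mathbb R^m$, respectively. There is a pair $(\mathcal T,A)$, with an $m$-action information set $I_\star$, that has the following property. For each solution of (16) with $f(zz^{\mathsf T})\in\Delta_m$ at all times, the self-play flow has a solution $\phi$ with $\phi_{I_\star}=f(zz^{\mathsf T})$ and all other probabilities in $[\frac14,\frac34]$.*

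### C.3 Proof of Lemma C.2

Write $\phi_t:=\phi(\tau_t)$. On sequences with finite norm $\|d\|_*:=\sup_t(t+1)\|d_t\|$, define
$$(\mathcal Kd)_t:=\alpha_{t-1}X(\phi_{t-1}+d_{t-1})-\sum_{j\ge t}\big[\alpha_jX(\phi_j+d_j)-\Delta\phi_j\big],$$
where the first term is omitted at $t=0$. We have $\|\Delta\phi_j-\alpha_jX(\phi_j)\|\le M^2\alpha_j^2/2$ and $\sum_{j\ge t}(j+1)^{-2}\le2/(t+1)$. Therefore
$$\|\mathcal K0\|_*\le2\beta M+\beta^2M^2,$$
and $\mathcal K$ has Lipschitz constant at most $4\beta M\le1/2$. Its fixed point satisfies $\|d\|_*\le5\beta M$.

Set $\xi^t:=\phi_t+d_t$ and $\bar\xi^0:=\xi^0$. For $t\ge1$, set $\bar\xi^t:=\xi^t-\alpha_{t-1}X(\xi^{t-1})$. The fixed-point equation gives $\Delta\bar\xi^t=\alpha_tX(\xi^t)$, so (14) holds. Finally, $\|\xi^t-\bar\xi^t\|\le2\beta M/(t+1)$. □

### C.4 Proof of Lemma C.3

Write $s=(s_1,s_2)\in\mathbb R^n\times\mathbb R^n$. Let $Js:=(s_2,-s_1)$ and $\mathbb S:=\{s:\|s\|^2=2\}$.

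**Step 1: labeled trees give Hamiltonian flows.** Label each sequence $\sigma$ of a decision tree by an affine function $L_\sigma(s)$. From the leaves upward, define the polynomials
$$W_\sigma:=L_\sigma+\sum_{I\in\mathcal C(\sigma)}\Psi_I,\qquad\Psi_I:=\operatorname{mean}(W_I)+\tfrac12\|PW_I\|^2,\qquad p_I:=\frac{\mathbf 1}{|\mathcal A(I)|}+PW_I,$$
where $W_I=(W_{Ia})_a$. Set $H:=W_\varnothing$ and $A_{\sigma\sigma'}:=\langle\nabla L_\sigma,J\nabla L_{\sigma'}\rangle$. The matrix $A$ is constant and skew-symmetric.

We claim that $s\mapsto p(s)$ takes solutions of $\dot s=J\nabla H(s)$ to solutions of the self-play flow. The chain rule gives $\nabla\Psi_I=\sum_ap_I(a)\nabla W_{Ia}$. Expanding down the tree yields $\nabla H=\sum_\sigma\mathcal R(p)_\sigma\nabla L_\sigma$. Along a solution, it follows that $\dot L_\sigma=(A\mathcal R(p))_\sigma$ and
$$\dot W_{Ia}=(A\mathcal R(p))_{Ia}+\sum_{I'\in\mathcal C(Ia)}\langle p_{I'},\dot W_{I'}\rangle.$$
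This is the recursion (1). Hence $\dot W_I=v_I(p)$ and $\dot p_I=Pv_I(p)$, as claimed.

**Step 2: every polynomial occurs on the sphere.** Call a polynomial *representable* if it agrees on $\mathbb S$ with the function $H$ of a labeled tree whose information sets are binary and whose probabilities lie in $[\frac14,\frac34]$ on $\mathbb S$. Affine functions are representable by a tree without information sets. Sums of representable polynomials are representable, by merging the roots and adding their labels.

Suppose that all polynomials of degree at most $k\ge1$ are representable, and let $g$ be one of them. Choose a positive integer $N$ with $|g|\le N/4$ on $\mathbb S$. Place trees representing $g/N$ and $-g/N$ below the two actions of a new information set. On $\mathbb S$, its probabilities are $\frac12\pm g/N$, and $\Psi=g^2/N^2$. The probabilities within the two subtrees are unchanged. The sum of $N^2$ copies represents $g^2$.

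Every polynomial of degree at most $2k$ is a nonnegative combination of terms
$$\pm2\mu\mu'=(\mu\pm\mu')^2-\mu^2-\mu'^2,$$
where $\mu$ and $\mu'$ are monomials of degree at most $k$. For $j=\deg\mu$, expand the identity $\|s\|^{2j}=2^j$, which holds on $\mathbb S$. This writes $-\mu^2$ as a constant plus a nonnegative combination of squared monomials of degree $j$. The polynomial is therefore, on $\mathbb S$, a constant plus a sum of squares of polynomials of degree at most $k$, and so it is representable. By induction, every polynomial is representable.

**Step 3: the lift.** Define
$$Y(s):=s_1s_1^{\mathsf T}+s_2s_2^{\mathsf T},\qquad H_0(s):=\langle s_2,\Omega(Y(s))s_1\rangle.$$
Both are invariant under the rotations $e^{\varphi J}$. For $H_0$, this uses the skew-symmetry of $\Omega$. At a point $(z,0)$, we have $J\nabla H_0=(\Omega(zz^{\mathsf T})z,0)$. Thus $s^\circ(\tau):=(z(\tau),0)$ solves $\dot s=J\nabla H_0(s)$ whenever $z$ solves (16).

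Put $I_\star$ at the root of a tree. Below its $j$th action, attach a tree representing $f_j(Y(s))$. On $\mathbb S$, we then have $p_{I_\star}=f(Y(s))$ wherever the coordinates of $f(Y(s))$ sum to one. At the root, also attach a tree representing $H_0-\Psi_{I_\star}$. This defines $\mathcal T$, and Step 1 defines $A$.

By construction, $H=H_0$ on $\mathbb S$. Hence $\nabla H(s)=\nabla H_0(s)+\lambda(s)s$ on $\mathbb S$, where $\lambda(s):=\frac12\langle s,\nabla(H-H_0)(s)\rangle$. Let $\varphi$ solve
$$\dot\varphi=\lambda\big(e^{\varphi J}s^\circ(\tau)\big),\qquad\varphi(0)=0.$$
It exists for all $\tau\ge0$ because $\lambda$ is bounded on $\mathbb S$. By the invariance of $H_0$, the curve $s:=e^{\varphi J}s^\circ$ satisfies
$$\dot s=J\nabla H_0(s)+\lambda(s)Js=J\nabla H(s).$$
It stays on $\mathbb S$ and has $Y(s)=zz^{\mathsf T}$. By Step 1, $\phi:=p(s)$ is the required solution. □

## D Proof of Proposition 5.1

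We omit the player index. Let $\ell^\star$ be the vector $\ell_i$ evaluated at $Z^\star_{-i}$, and define
$$(v^\star_I)_a:=\ell^\star_{Ia}+\sum_{I'\in\mathcal C(Ia)}\max_b\,(v^\star_{I'})_b.$$
We show from the leaves upward that $\pi^t_I$ converges and that $|\langle\pi_I^t,v_I(\pi^t)\rangle-\max_a(v_I^\star)_a|$ is summable. If this holds at the children of $I$, then (1) and the hypothesis show that $d_t:=\|v_I(\pi^t)-v_I^\star\|$ is summable.

Let $F$ be the face of the simplex on which $\langle v_I^\star,\cdot\rangle$ is maximal. There is $c>0$ such that $\langle v_I^\star,f-p\rangle\ge c\operatorname{dist}(p,F)$ for all $f\in F$ and all $p$ in the simplex.

For an arbitrary vector $p$, let $p':=\Pi[p+\eta v_I^\star]$, and let $f$ be the point of $F$ nearest to $p'$. Projection optimality gives $\langle p-p',p'-f\rangle\ge\eta c\|p'-f\|$. If $p'\notin F$, the unit vector along $p'-f$ is a subgradient of $\operatorname{dist}(\cdot,F)$ at $p'$. Therefore
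$$\operatorname{dist}(p',F)\le[\operatorname{dist}(p,F)-\eta c]_+.$$
Apply this after absorbing the error $\eta(v_I(\pi^t)-v_I^\star)$ into $p$. Once $d_t\le c/2$, each projection in (2) either lands in $F$ or reduces the distance to $F$ by at least $\eta c/2$. Hence $\pi_I^t$ and $\bar\pi_I^t$ lie in $F$ for all large $t$.

Every point of $F$ is fixed by $p\mapsto\Pi[p+\eta v_I^\star]$. By nonexpansiveness, each later update moves by at most $\eta d_t$, so $\pi^t_I$ converges. Since $\pi_I^t\in F$, we also have $|\langle\pi_I^t,v_I(\pi^t)\rangle-\max_a(v_I^\star)_a|\le d_t$ for large $t$. This completes the induction. □
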